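\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{asu}{Assumption}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bj}{\mathbf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\title{Optimal inference for the spectrum of a high-dimensional spot volatility matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
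The realized spot volatility matrix obeys the classical limit theorems of random matrix theory when the number of assets $p$ is a small power of the number $n$ of high-frequency observations. In this paper, we determine how accurately the spectrum of the spot volatility matrix $c_t$ itself can be learned, and how large $p$ may be. The target is the linear spectral statistic $p^{-1}\tr f(c_t)$, and the volatility is H\"older continuous of order $\gamma$. For $\gamma\le1/2$ and an unrestricted leverage effect, the minimax rate is $(np)^{-\gamma/(2\gamma+1)}+n^{-\gamma}+(1\wedge p/n)^{2\gamma/(2\gamma+1)}$. In a smaller class, which contains diffusion-driven models with leverage in every asset, a multiscale estimator removes the last term for $p\le n^a$ and any $a<1$. In that class we also find the exact minimax rate for the time integral of the statistic. It has infinitely many phase transitions, located at $p=n^{1/3},n^{7/9},n^{17/19},\dots$ when $\gamma=1/2$. As applications, we obtain feasible central limit theorems, a test comparing two time points, and a limit on the power of all identity and sphericity tests.
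\end{abstract}

\section{Introduction}

The eigenvalues of the spot volatility matrix $c_t$ describe how risk is spread over $p$ assets at time $t$. They are commonly summarized by linear spectral statistics (LSS) and their time integrals,
\begin{equation}\label{targets}
\theta_t=\frac1p\tr f(c_t),\qquad \Theta=\int_0^1\theta_t\,dt .
\end{equation}
Examples are the spectral moments, the log-determinant and the trace of the precision matrix. For fixed $p$, \citet{JR2013} estimated integrated functionals of $c_t$ efficiently from $n$ high-frequency returns, and \citet{AX2019} and \citet{CMZ2020} developed the corresponding principal component analysis. These methods evaluate $f$ at a local sample covariance matrix and then correct the bias. When $p$ grows, they face a conflict. The window must be long compared with $p$ for the local matrix to be accurate, and short for the volatility to be nearly constant.

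Random matrix theory allows windows of length comparable with $p$. Following work on the integrated matrix \citep{ZL2011,MWY2021}, \citet{LLLZ2025} extended the Mar\v{c}enko--Pastur equation and the central limit theorem of \citet{BS2004} to the realized spot volatility matrix, without restricting the leverage effect. For a nonsingular volatility matrix with Brownian regularity, their central limit theorem requires $p=o(n^{2/7})$. It is centered at a Mar\v{c}enko--Pastur transform of the spectrum of $c_t$, and its fluctuations have order $1/p$. It does not say how well $\theta_t$ can be estimated, or whether the restriction on $p$ belongs to the estimator or to the problem. For i.i.d.\ data much more is known. \citet{KV2017} estimated spectral moments, and \citet{K2024} attained the rate $(np)^{-1/2}$ for smooth $f$ and $p\le n^a$, $a<1$. The latter result uses the whole sample to learn a single matrix, which is not possible when the volatility moves.

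In this paper, we give matching upper and lower bounds for the targets in \eqref{targets}, without logarithmic gaps. Table \ref{tab} displays them for Brownian regularity. Three findings stand out. First, under general leverage, more assets improve the estimation of $\theta_t$ up to $p=n^{1/3}$ and harm it afterwards, and consistent estimation is possible exactly when $p=o(n)$. The obstruction is a pair of models that generate identically distributed data but have different spot spectra. Second, in a class with smooth leverage, more assets keep helping for every $p=n^a$ with $a<1$, while consistency is impossible for $a>1$. The leading error of the optimal estimator comes from a window of only about $\sqrt{n/p}$ returns. Third, the rate $(np)^{-1/2}$ for $\Theta$ survives exactly up to $p=n^{1/3}$. Beyond that point, the optimal rate is governed in turn by the second, the third and every further term of the Taylor expansion of $f$.

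\begin{table}[ht]
\centering
\caption{The minimax rate is $n^{-e}$. Here $\gamma=1/2$, $p=n^a$ and $0\le a<1$.}\label{tab}
\begin{tabular}{llll}
\toprule
Target & Model class & Exponent $e$ & Result\\
\midrule
$\theta_t$ & general leverage & $\min\{(1+a)/4,\ (1-a)/2\}$ & Theorem \ref{thm:gen}\\
$\theta_t$ & smooth leverage & $(1+a)/4$ & Theorem \ref{thm:spot}\\
$\Theta$ & smooth leverage & $\min_{m\ge1} m(m-(m-2)a)/(4m-2)$ & Theorem \ref{thm:int}\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools come from other problems. Taylor expansion around a pilot estimator with sample splitting is used by \citet{KL2023}. Truncating products of multiscale increments goes back to the estimation of integral functionals of a density \citep{BR1988,BM1995,KP1996,RLMTV2017}. For scalar densities the quadratic term already fixes the rate, so the further transitions are a matrix phenomenon. Our lower bounds use moment matching \citep{LNS1999} and likelihood ratios of spiked models \citep{OMH2013}. \citet{FOW2026} use matched spectral moments for quantum states. The pair of indistinguishable models combines Markovian projection \citep{G1986,BrS2013} with the view of ARCH models as filters \citep{N1992}. \citet{DZ2022} showed that feedback of this kind can change a limiting sample spectrum.

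Section \ref{sec:setup} describes the model and the two classes. Section \ref{sec:asy} constructs the estimators and proves the minimax rates. Section \ref{sec:app} treats confidence intervals and tests, and Section \ref{sec:conc} lists what remains open.

\textbf{Notations:} We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $|x|$ for the Euclidean norm, and $\tau A=p^{-1}\tr A$. For a random matrix, $\|A\|_\nu=(\E\,\tau|A|^\nu)^{1/\nu}$, where $|A|=(A^*A)^{1/2}$. These norms satisfy H\"older's inequality. For a scalar, $\|\cdot\|_\nu$ is the $L^\nu$ norm. The relations $\lesssim$ and $\asymp$ hold for large $n$, with constants independent of $n$ and $p$. For a random scalar, vector or matrix, $A\prec x$ means $(\E\|A\|^\nu)^{1/\nu}\le C_{\nu,\eta}n^\eta x$ for all $\nu\ge2$ and $\eta>0$. Since $\|A\|^\nu\le p\,\tau|A|^\nu$, this holds if $p\le n$ and $\|A\|_\nu\lesssim x$ for every $\nu$. The exponent $\eta>0$ is arbitrarily small, while $\eta_0>0$ is fixed and may change between lines. For $\bj=(j_1,\dots,j_m)$ we put $|\bj|=\sum_lj_l$. The symbol $\avg$ denotes an arithmetic mean.

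\section{Setup and assumptions}\label{sec:setup}

The $p$ log-prices follow
\begin{equation}\label{model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s,\qquad c_t=\sigma_t\sigma_t^\T,\qquad t\in[0,1],
\end{equation}
where $B$ is a Brownian motion of any dimension for a filtration $(\F_t)$, and $b,\sigma$ are progressively measurable. The model may depend on $n$. We call $I_i=((i-1)/n,i/n]$ the $i$th cell. We observe $y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$ for $1\le i\le n$, and we put
\[
C_i=n\int_{I_i}c_s\,ds,\qquad Z_i=y_iy_i^\T-C_i,\qquad \xi_i=(B_s-B_{(i-1)/n})_{s\in I_i}.
\]
Fix $\gamma\in(0,1]$, $0<\underline c<\overline c$ and $L\ge1+\overline c$.

\begin{asu}\label{asu1}
The eigenvalues of $c_t$ lie in $[\underline c,\overline c]$, $|b_t|\le L\sqrt p$, and $\|c_t-c_s\|_2\le L|t-s|^\gamma$.
\end{asu}

As in \citet{LLLZ2025}, this is a mean-square condition that allows any dependence between $\sigma$ and $B$. Their condition is entrywise on $\sigma$. Ours is normalized per asset, which is stronger when all entries move independently. The second assumption adds higher moments and limits the influence of one cell on later volatility. Fix $\chi\in[\gamma\wedge\frac12,\frac12]$ and constants $L_\nu\ge1$, and let $\omega=n^{-\chi}$.

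\begin{asu}[smooth leverage]\label{asu2}
For every $\nu\ge2$, $\|c_t-c_s\|_\nu\le L_\nu|t-s|^\gamma$. The filtration is generated by $\F_0$ and $B$. There are progressively measurable processes $(b^z,\sigma^z)$, $z\in[-1,1]^n$, with $|b^z_t|\le L\sqrt p$ and $\|\sigma^z_t\|\le L$, equal to $(b,\sigma)$ at $z=\mathbf 1$, such that:
\begin{enumerate}
\item[(i)] they do not depend on $\xi_i$ when $z_i=0$;
\item[(ii)] they are unchanged when $z_i$ and $\xi_i$ both change sign;
\item[(iii)] uniformly in $t$, they are infinitely differentiable in $z$ in every $L^\nu$, and for each multi-index $\alpha$ of positive order, $\partial^\alpha\sigma_t^z\prec\omega^{|\alpha|}$ and $\partial^\alpha b_t^z\prec\sqrt p\,\omega^{|\alpha|}$. The constants depend on $\alpha$ only through $|\alpha|$.
\end{enumerate}
\end{asu}

\begin{rmk}\label{rmk:ex}
The process $\sigma^z$ is the volatility obtained when $dB$ is replaced by $z_i\,dB$ on $I_i$. Condition (iii) is related to the Malliavin regularity used by \citet{Ko2019}. For example, let $b=0$ and
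\[
\sigma_t=\mathrm{diag}\big(g_1(U^{(1)}_t),\dots,g_p(U^{(p)}_t)\big)\,\Gamma(U_t^{(0)}),
\]
where the $g_j$ and the matrix $\Gamma$ have uniformly bounded derivatives of all orders and keep the spectrum in $[\underline c,\overline c]$. Let each $U^{(j)}$ be a diffusion of bounded dimension with uniformly smooth bounded coefficients, whose driving noise has any constant correlation with $B$. Put the part of that noise orthogonal to $B$ into $\F_0$. The $z$-derivatives of $U^{(j)}$ solve linear equations, and each differentiation brings in a stochastic integral over one cell. By induction, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities bound them by $O(n^{-|\alpha|/2})$ in every $L^\nu$. For $p\le n$, the maximum over $j$ costs a factor $n^\eta$. So Assumption \ref{asu2} holds with $\gamma=\chi=1/2$. If instead $U^{(j)}_t=\int_0^t(t-s)^{\gamma-1/2}dW^{(j)}_s$ with $\gamma<1/2$, then $U^{(j)}$ is affine in $z$, and the assumption holds with $\chi=\gamma$.
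\end{rmk}

Let $\cP_1$ be the class of models satisfying Assumption \ref{asu1}. Let $\cP_2\subset\cP_1$ consist of those that also satisfy Assumption \ref{asu2}, with fixed constants. The minimax risk is
\[
\cR(\theta_t;\cP)=\inf_{\widehat\theta}\sup_{\cP}\E|\widehat\theta(y_1,\dots,y_n)-\theta_t|,
\]
and likewise for $\Theta$. The function $f$ is infinitely differentiable near $[\underline c,\overline c]$, and we extend it to a smooth function with compact support. The words ``affine'' and ``polynomial'' refer to its restriction to $[\underline c,\overline c]$. Throughout,
\[
h_0=(p/n)^{1/(2\gamma+1)},\qquad \eps=h_0^\gamma=\sqrt{p/(nh_0)} .
\]
These are the bandwidth and the accuracy for estimating the whole matrix $c_t$.

Write $f(x)=\int\widehat f(\lambda)e^{\ii\lambda x}d\lambda$. For symmetric matrices, define
\begin{equation}\label{Tm}
T_m(P)[A_1,\dots,A_m]=\int\widehat f(\lambda)(\ii\lambda)^m\int\tau\big(e^{\ii\lambda u_0P}A_1e^{\ii\lambda u_1P}\cdots A_me^{\ii\lambda u_mP}\big)\,du\,d\lambda,
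\end{equation}
where $u$ ranges over the simplex $u_l\ge0$, $\sum_lu_l=1$. In an eigenbasis of $P$ this is a finite sum with divided differences of $f$ as coefficients. By Duhamel's formula, $T_m(P)[A,\dots,A]$ is the $m$th Taylor coefficient of $x\mapsto\tau f(P+xA)$. In particular $T_1(P)[A]=\tau(f'(P)A)$. H\"older's inequality gives $\|T_m(P)[A_1,\dots,A_m]\|_2\lesssim\prod_l\|A_l\|_{2m}$ and
\begin{equation}\label{taylor}
\Big|\tau f(P+A)-\tau f(P)-\sum_{m=1}^MT_m(P)[A,\dots,A]\Big|\lesssim\tau|A|^{M+1}.
\end{equation}

\section{Asymptotic results}\label{sec:asy}

We first recall four known results. We then treat $\theta_t$ over $\cP_1$ and $\cP_2$, and finally $\Theta$.

\subsection{Preliminary results}

\begin{pro}\label{pro:known}
\begin{enumerate}
\item[(a)] \citep{JX2003} For symmetric matrix martingale differences $d_i$ and $2\le\nu<\infty$, with $C_\nu$ independent of the dimension,
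\[
\Big\|\sum_id_i\Big\|_\nu\le C_\nu\Big\{\Big\|\sum_i\E_{i-1}d_i^2\Big\|_{\nu/2}^{1/2}+\Big(\sum_i\|d_i\|_\nu^\nu\Big)^{1/\nu}\Big\}.
\]
\item[(b)] \citep[Theorem 5.10]{J1997} A polynomial $Q$ of degree $2j$ in Gaussian variables satisfies $\|Q\|_\nu\le(\nu-1)^j\|Q\|_2$ for $\nu\ge2$.
\item[(c)] \citep{BL1976} Under a density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\ge\lambda>0$, we have $\mathrm{Var}(g)\le\lambda^{-1}\E|\nabla g|^2$.
\item[(d)] \citep[Corollary 3.7]{BrS2013} Let $Y_t=\int_0^tH_s\,dB_s$ with $H$ bounded and adapted. There is a weak solution of $d\widetilde Y_t=\Sigma(t,\widetilde Y_t)^{1/2}d\widetilde B_t$, where $\Sigma(t,x)=\E[H_tH_t^\T\mid Y_t=x]$, such that $\widetilde Y_t$ and $Y_t$ have the same law for each $t$. No ellipticity is required.
\end{enumerate}
\end{pro}

\begin{lem}\label{lem:pilot}
Let $H$ be a progressively measurable matrix process with $p$ rows and $\sup_t\E\|H_t\|^{2\nu}\lesssim1$, where $\nu\ge2$. Put $v_i=\sqrt n\int_{I_i}H\,dB$. For an average over any $k\gtrsim p$ cells,
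\begin{equation}\label{wish}
\Big\|\avg_i\Big(v_iv_i^\T-n\int_{I_i}HH^\T ds\Big)\Big\|_\nu\lesssim\sqrt{p/k}.
\end{equation}
Suppose $p\le n$, and let $P$ be the average of $y_iy_i^\T$ over $k\asymp nh_0$ cells within distance $O(h_0)$ of $t$. Then $\|P-c_t\|_\nu\lesssim\eps$ for $\nu=2$ on $\cP_1$, and for every $\nu$ on $\cP_2$.
\end{lem}
\begin{proof}
The summands $d_i$ in \eqref{wish} are martingale differences. The BDG inequality gives $\|d_i\|_\nu\lesssim p^{1-1/\nu}$, because $v_iv_i^\T$ has rank one. For a unit vector $e$, the conditional BDG and Cauchy--Schwarz inequalities give $\E_{i-1}[|v_i|^2(e^\T v_i)^2]\lesssim p\,\E_{i-1}[n\int_{I_i}\|H\|^4ds]$. The same bound therefore holds for $\|\E_{i-1}d_i^2\|$. By Proposition \ref{pro:known}(a), the left side of \eqref{wish} is $O(\sqrt{p/k}+(p/k)^{1-1/\nu})$. For the second claim, take $H=\sigma$. The drift adds $O(\sqrt{p/n})$ and the movement of $c$ adds $O(h_0^\gamma)$.
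\end{proof}

Define $\rho_{\rm spot}=(np)^{-\gamma/(2\gamma+1)}+n^{-\gamma}$. In all lower bounds, $b=0$, $\sigma=c^{1/2}$, and $\kappa>0$ is a small constant.

\begin{lem}\label{lem:scalar}
If $f$ is not affine, then $\cR(\theta_t;\cP_2)\gtrsim\rho_{\rm spot}$ and $\cR(\Theta;\cP_2)\gtrsim(np)^{-1/2}+n^{-2\gamma}$.
\end{lem}
\begin{proof}
Choose $x_0\in(\underline c,\overline c)$ with $f'(x_0)f''(x_0)\ne0$. Compare $c\equiv x_0\I_p$ with $c_s=(x_0+\kappa\phi(s))\I_p$. For $\phi(s)=n^{-\gamma}\cos(2\pi n(s-t))$, the data have the same law, while $\theta_t$ changes by order $n^{-\gamma}$ and $\Theta$ by order $n^{-2\gamma}$. For $\phi\equiv(np)^{-1/2}$, the Kullback--Leibler divergence is $O(\kappa^2)$ and $\Theta$ changes by order $(np)^{-1/2}$. Finally let $h=(np)^{-1/(2\gamma+1)}$, which we may assume is at least $1/n$. For $\phi(s)=(h^\gamma-|s-t|^\gamma)_+$, the divergence is $O(\kappa^2pnh^{2\gamma+1})=O(\kappa^2)$ and $\theta_t$ changes by order $h^\gamma$. Le Cam's two-point method gives the claims.
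\end{proof}

\subsection{Spot LSS under general leverage}

\begin{thm}\label{thm:gen}
Let $\gamma\le1/2$ and $t\in(0,1)$, and suppose that $f$ is not affine. For every sequence $p=p_n\ge1$,
\[
\cR(\theta_t;\cP_1)\asymp(np)^{-\gamma/(2\gamma+1)}+n^{-\gamma}+\Big(1\wedge\frac pn\Big)^{2\gamma/(2\gamma+1)}.
\]
In particular, $\theta_t$ can be estimated consistently over $\cP_1$ if and only if $p=o(n)$.
\end{thm}

\begin{proof}
\emph{Upper bound.} If $h_0>t/2$, the estimator $0$ suffices. Otherwise let $P$ average $y_iy_i^\T$ over the last $\lceil nh_0\rceil$ cells ending before $t$. Let $\widehat c$ average it over the first $k=\lceil n(np)^{-1/(2\gamma+1)}\rceil$ cells starting after $t$. Use $\widetilde\theta=\tau f(P)+\tau(f'(P)(\widehat c-P))$. By \eqref{taylor},
\[
\widetilde\theta-\theta_t=\tau\big(f'(P)(\widehat c-c_t)\big)+O\big(\tau(P-c_t)^2\big).
\]
The last term has mean $O(\eps^2)$ by Lemma \ref{lem:pilot}. In the first term, the movement of $c$ contributes $O((k/n)^\gamma)$ and the drift contributes $O(n^{-1/2})$. What remains is an average of $k$ martingale differences, since $P$ is $\F_t$-measurable. By It\^o's formula each has variance $O(1/p)$. The total is $O(\rho_{\rm spot}+\eps^2)$.

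\emph{Lower bound.} By Lemma \ref{lem:scalar}, it remains to obtain the term $(1\wedge\eps)^2$. We construct two models in $\cP_1$ with exactly the same law of the data. The construction works for every $t\in[0,1]$ and every $x_0\in(\underline c,\overline c)$. Put
\[
h=1\wedge h_0,\qquad\delta=\kappa h^\gamma,\qquad\psi(s)=(1-|s-t|/h)_+ .
\]
Then $nh\ge1$ and $\delta^2nh\le\kappa^2p$.

\emph{Step 1: a latent model.} Let $\Xi$ be a symmetric matrix with density proportional to $\exp(-p\|\Xi\|_F^2/2)$ on $\{\|\Xi\|\le R\}$. Without the restriction, $\E\tau\Xi^2\ge1/2$ and $\E\|\Xi\|^4\lesssim1$. So a large absolute constant $R$ gives $\E\tau\Xi^2\ge1/4$. Model A has $c_s=x_0\I_p+\delta\psi(s)\Xi$, with $\Xi$ being $\F_0$-measurable. It belongs to $\cP_1$. Let $\mu_i=\E[\Xi\mid y_1,\dots,y_i]$, viewed as a function of the data. By symmetry, $\mu_0=0$.

\emph{Step 2: a feedback model.} On $I_i$ write $u=ns-i+1\in(0,1]$. Let $w_i(u)=\alpha_iu+\alpha_i'u^2$ satisfy $w_i(1)=\psi(i/n)$ and $\int_0^1w_i\,du=n\int_{I_i}\psi\,ds$. Its coefficients are bounded, and they vanish if $\psi=0$ on $I_i$. Consider the auxiliary model
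\[
c'_s=x_0\I_p+\delta\psi(s)\mu_{i-1}+\delta w_i(u)(\Xi-\mu_{i-1}),\qquad s\in I_i .
\]
Its integral over each cell equals that of Model A, so $(\Xi,y_1,\dots,y_n)$ has the same law in both. Put $Y_s=\sqrt n(X_s-X_{(i-1)/n})$. Let $\mu(s)=\E[\Xi\mid y_1,\dots,y_{i-1},Y_s]$, computed by Bayes' formula in the auxiliary model. Then $\mu(i/n)=\mu_i$.

Apply Proposition \ref{pro:known}(d) to the $np$-dimensional process $(X_{s\wedge i/n}-X_{s\wedge(i-1)/n})_{i\le n}$ in the auxiliary model, and add up its $n$ components. This gives a driftless Model B with
\begin{equation}\label{modelB}
c_s=x_0\I_p+\delta\psi(s)\mu(s)+\delta\big(w_i(u)-\psi(s)\big)\big(\mu(s)-\mu_{i-1}\big),\qquad s\in I_i,
\end{equation}
where the same functions $\mu$ are evaluated along the new path. For each $s$, the law of $(y_1,\dots,y_{i-1},Y_s)$ is unchanged. Taking $s=1$, the data have the same law under A and B.

\emph{Step 3: Model B belongs to $\cP_1$.} The eigenvalue bounds hold because $\|\mu(s)\|\le R$. In the auxiliary model, given $\Xi$ and the earlier returns, $Y_s$ is $N(0,uS_u)$, where $S_u$ is the average of $c'$ over the elapsed part of the cell. The matrix $S_u$ is within $O(\delta)$ of $x_0\I_p$, is Lipschitz in $u$, and is affine in $\Xi$ with slope $\delta u(\alpha_i/2+\alpha_i'u/3)$. Up to a constant, the negative log-likelihood of $Y_s=x$ is
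\[
\Psi_{u,x}(\Xi)=\tfrac12\log\det S_u+\tfrac1{2u}x^\T S_u^{-1}x .
\]
The second term is convex in $\Xi$, and the Hessian of the first is at least $-C\delta^2$. Only $O(nh)$ cells carry information about $\Xi$. Hence every posterior has a potential with Hessian at least $p-C\delta^2nh\ge p/2$, whatever the data are.

Interpolate linearly between two such potentials $\Psi$ and $\Psi'$. The derivative of the mean is $-\mathrm{Cov}(\Xi,\Psi'-\Psi)$. By Proposition \ref{pro:known}(c), the two means differ in Frobenius norm by at most $(2/p)\sup\|\nabla(\Psi'-\Psi)\|_F$. Now
\[
\nabla\Psi_{u,x}=\tfrac\delta2\big(\alpha_i/2+\alpha_i'u/3\big)\big(uS_u^{-1}-S_u^{-1}xx^\T S_u^{-1}\big),
\]
which vanishes at $(u,x)=(0,0)$, and
\[
\|\nabla\Psi_{u,x}-\nabla\Psi_{u',x'}\|_F\lesssim\delta\big\{|u-u'|(p+|x|^2)+|x-x'|(|x|+|x'|)\big\}.
\]
Under B the volatility is bounded, so $\E|Y_s-Y_{s'}|^4\lesssim p^2|u-u'|^2$ within a cell. It follows that $\|\mu(s)-\mu(s')\|_2\lesssim\delta(n|s-s'|/p)^{1/2}$ on each closed cell. The sequence $(\mu_i)$ is a martingale that moves on only $O(nh)$ cells. Thus, for all $s,s'$ and with $\Delta=|s-s'|\wedge h$,
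\begin{equation}\label{mu}
\|\mu(s)-\mu(s')\|_2\lesssim\delta(n\Delta/p)^{1/2}\le\kappa(\Delta/h)^{1/2}.
\end{equation}
The product $(w_i-\psi)(\mu-\mu_{i-1})$ obeys the same bound within a cell. It vanishes at both ends of the cell, so it obeys the bound globally. Since $\gamma\le1/2$, \eqref{modelB} gives $\|c_s-c_{s'}\|_2\lesssim\delta(\Delta/h)^{1/2}\le\kappa|s-s'|^\gamma$.

\emph{Step 4: separation.} Take $x_0$ with $f''(x_0)\ne0$. Under A, $c_t=x_0\I_p+\delta\Xi$. Under B, $c_t=x_0\I_p+\delta\Xi'$, where $\E\Xi'=0$, $\|\Xi'\|\lesssim1$, and $\|\Xi'\|_2\lesssim\kappa$ by \eqref{mu}. Therefore
\[
\E_A\theta_t-\E_B\theta_t=\tfrac12f''(x_0)\delta^2\big(\E\tau\Xi^2-O(\kappa^2)\big)+O(\delta^3),
\]
which has order $\delta^2$ for small $\kappa$. Any integrable estimator has the same mean under A and B. Its risk under one of them is therefore at least of order $\delta^2\asymp(1\wedge\eps)^2$.
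\end{proof}

\subsection{Spot LSS under smooth leverage}

For all upper bounds and limit theorems on $\cP_2$, we assume
\begin{equation}\label{range}
p\le n^a\quad\text{for a fixed }a<2\chi .
\end{equation}
For the diffusion models of Remark \ref{rmk:ex}, this allows every $a<1$. It implies $\eps+\sqrt p\,\omega\lesssim n^{-\eta_0}$.

Fix $M\ge2$ such that $\eps^{M+1}\le1/n$ under \eqref{range}, and put $K=M+1$. Collect consecutive cells into \emph{groups} of $K$. For $0\le l\le M$, \emph{fold} $l$ consists of the cell in position $l$ of every group. For a window $W$ of consecutive groups, let $\widehat c^{\,l}(W)$, $\bar C^l(W)$ and $\bar Z^l(W)$ be the averages of $y_iy_i^\T$, $C_i$ and $Z_i$ over the cells of fold $l$ in $W$.

Take nested windows $W_0\supset\dots\supset W_J$ with $|W_j|\asymp nh_02^{-j}$. For a permutation $\pi$ of the folds, define the pilot and the multiscale increments by
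\[
P=\widehat c^{\,\pi(0)}(W_0),\qquad D_0^l=\widehat c^{\,l}(W_0)-P,\qquad D_j^l=\widehat c^{\,l}(W_j)-\widehat c^{\,l}(W_{j-1}).
\]
Given sets $\cJ_m\subset\{0,\dots,J\}^m$, let
\begin{equation}\label{est}
\Phi=\avg_\pi\Big\{\tau f(P)+\sum_{m=1}^M\sum_{\bj\in\cJ_m}T_m(P)\big[D_{j_1}^{\pi(1)},\dots,D_{j_m}^{\pi(m)}\big]\Big\}.
\end{equation}
We use two designs.

\emph{Pointwise design.} Fix $t\in[0,1)$ and an integer $1\le k\le nh_0$. Form the groups from the cells starting after $t$. Put $J=\lfloor\log_2(nh_0/k)\rfloor$, let $W_j$ be the first $k2^{J-j}$ groups, and let $\cJ_m=\{\bj:|\bj|\le J\}$. The estimator is $\widehat\theta_t=\Phi$.

\emph{Integrated design.} Form $n'=\lfloor n/K\rfloor$ groups starting at time $0$. Put $j_*=\lceil\log_2(1/h_0)\rceil$. The $j$th partition of the groups has cut points $\lfloor un'2^{-j_*-j}\rfloor$, $u=0,\dots,2^{j_*+j}$. These partitions are nested. Let $J$ be the first index with $2^{j_*+J}\ge n'$, so that the last partition consists of single groups. For each group $g$, let $W_j(g)$ be its block in the $j$th partition. Put
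\[
\Lambda=\log_2(p^2/h_0),\qquad\cJ_m=\{\bj:(2\gamma+1)|\bj|-\max\bj\le\Lambda\}.
\]
The estimator is $\widehat\Theta=\avg_g\Phi$. In the pointwise design, $\avg_g$ is to be ignored.

Split $D_j^l=S_j^l+N_j^l$ into signal and noise, where $N_0^l=\bar Z^l(W_0)$ and $N_j^l=\bar Z^l(W_j)-\bar Z^l(W_{j-1})$. By Assumption \ref{asu2} and Lemma \ref{lem:pilot},
\begin{equation}\label{signal}
\|S_j^l\|_\nu\lesssim\eps2^{-\gamma j}\qquad\text{for every }\nu .
\end{equation}
The noise matrices can be large, because a window may contain far fewer than $p$ returns. We show that traces of their products are nevertheless small, in spite of the leverage effect. Define
\[
y_i(z)=\sqrt n\int_{I_i}\sigma^z_s\,dB_s+z_i\sqrt n\int_{I_i}b_s^z\,ds,
\]
and define $c_t(z)$, $C_i(z)$, $Z_i(z)$ and $P(z)$ from $\sigma^z$ and $y_i(z)$. Assumption \ref{asu2} has two consequences.
\begin{enumerate}
\item[(G)] If $z_i=0$, then given $\F_0$ and $(\xi_{i'})_{i'\ne i}$, the vector $y_i(z)$ is $N(0,C_i(z))$. Moreover, $c(z)$ and all other $y_{i'}(z)$ do not depend on $\xi_i$.
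\item[(S)] Changing the signs of $z_i$ and $\xi_i$ changes the sign of $y_i(z)$ and leaves $c(z)$ and all other $y_{i'}(z)$ unchanged.
\end{enumerate}
Call a matrix $A(z)$ \emph{regular} if $\partial^\alpha A\prec\omega^{|\alpha|}$ for all $\alpha$, including $\alpha=0$. Products of regular matrices are regular. If $A$ is regular and symmetric, Duhamel's formula shows that $e^{\ii\lambda A}$ is regular, with constants polynomial in $\lambda$. Such constants are harmless in \eqref{Tm}, and we suppress them.

The matrices $c_t$ and $C_i$ are regular, and $\partial^\alpha y_i\prec\sqrt p\,\omega^{|\alpha|}$. The pilot is regular too. By the Leibniz rule and the Cauchy--Schwarz inequality, it suffices to check that $\avg_i\partial^\alpha y_i(\partial^\alpha y_i)^\T\prec\omega^{2|\alpha|}$ over the pilot cells. For the stochastic integrals this follows from \eqref{wish}. The drift part of $\partial^\alpha y_i$ is $\prec\sqrt{p/n}\,\omega^{|\alpha|}$, except in at most $|\alpha|$ cells where it is $\prec\sqrt p\,\omega^{|\alpha|}$. This suffices because there are $\gtrsim p$ pilot cells.

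A \emph{small factor} is a regular matrix function of the path of $c$ and of $P$ that is $\prec\eps$ at $z=\mathbf1$. Examples are $S_j^l$, and $f'(P)-f'(c_s)$ for $s$ within $O(h_0)$ of $W_0$. A \emph{coefficient} is a product of boundedly many small factors and matrices $e^{\ii\lambda P}$ or $e^{\ii\lambda c_s}$. For a tuple $\bj$ of length $r$, put
\[
v(\bj)=\begin{cases}p^{-2}\eps^{2r}2^{|\bj|}&\text{in the pointwise design},\\ \eps^{2r}2^{|\bj|-\max\bj-\Lambda}&\text{in the integrated design}.\end{cases}
\]
Let $v^*(\bj)$ be the maximum of $v$ over all nonempty subtuples of $\bj$, including $\bj$.

\begin{pro}\label{pro:cycle}
Let $l_1,\dots,l_r$ be distinct folds different from $\pi(0)$. Let $G_1,\dots,G_r$ be coefficients, which may depend on $g$. Then
\begin{equation}\label{cycle}
\Big\|\avg_g\tau\big(G_1\bar Z^{l_1}(W_{j_1})\cdots G_r\bar Z^{l_r}(W_{j_r})\big)\Big\|_2\lesssim v(\bj)^{1/2}+n^{-\eta_0}v^*(\bj)^{1/2}+n^\eta\omega^2 .
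\end{equation}
If for each $g$ some coefficient contains a small factor, the first term on the right can be dropped.
\end{pro}

\begin{proof}
The variable is an average of terms $F=\tau(G_1Z_{i_1}\cdots G_rZ_{i_r})$. The cells $i_1,\dots,i_r$ are distinct and lie outside the pilot fold. Expand each $Z_i=y_iy_i^\T-C_i$. Every resulting term is of the form $\tau H$, or $p^{-1}y_i^\T Hy_i$, or $p^{-1}$ times a product of between $2$ and $r$ bilinear forms $y_i^\T Hy_{i'}$ with $i\ne i'$. Here each $H$ is regular, and each cell is the left index of at most one form.

\emph{Step 1: bilinear forms.} We always have $\partial^\alpha(y_i^\T Hy_{i'})\prec p\,\omega^{|\alpha|}$. We claim that
\begin{equation}\label{bilin}
\partial^\alpha(y_i^\T Hy_{i'})\prec\sqrt p\,\omega^{|\alpha|}\qquad\text{if }\alpha_i=0 .
\end{equation}
At $z_i=0$, each Leibniz term is the inner product of $\sqrt n\int_{I_i}\partial^{\alpha'}\sigma^z\,dB$ with $\partial^{\alpha-\alpha'}(Hy_{i'})$. Neither the integrand nor the second vector depends on $\xi_i$. So the term is conditionally centered Gaussian with standard deviation $\prec\sqrt p\,\omega^{|\alpha|}$. Restoring $z_i$ changes it by $\prec p\,\omega^{|\alpha|+1}$, and $p\omega\lesssim n^{-\eta_0}\sqrt p$. This proves \eqref{bilin}.

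The same argument gives two refinements at $z=\mathbf1$. If $H$ contains no small factor, it is bounded by a constant for all $z$, so $\|y_i^\T Hy_{i'}\|_\nu\lesssim\sqrt p$. If it contains one, then $H\prec\eps+\omega$ at $z_i=0$, so $y_i^\T Hy_{i'}\prec(\eps+\sqrt p\,\omega)\sqrt p$.

\emph{Step 2: single terms.} At $z=\mathbf1$,
\begin{equation}\label{single}
\|F\|_2\lesssim p^{r/2-1},\qquad\text{with an extra factor }n^{-\eta_0}\text{ if a small factor is present}.
\end{equation}
For $r\ge2$ this follows from Step 1 and H\"older's inequality. For $r=1$, (G) shows that $F$ at $z_{i_1}=0$ is a centered Gaussian quadratic form with conditional standard deviation $O(p^{-1/2}\|G_1\|)$. Restoring $z_{i_1}$ changes it by $\prec\omega$, and $\omega\lesssim n^{-\eta_0}p^{-1/2}$.

\emph{Step 3: pairs of terms.} Let $F$ and $F'$ have cell tuples that differ in exactly $d\ge1$ positions. The $2d$ cells in those positions each occur once. Consider $\E[F(z)\overline{F'(z)}]$ as a function of the corresponding $2d$ coordinates, with all others equal to $1$. By (G), it vanishes when any of these coordinates is $0$. By (S), it is even in each of them. Taylor's formula therefore bounds its value at $\mathbf 1$ by the supremum of its mixed derivative of order two in each of the $2d$ coordinates.

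In each of $F$ and $F'$, at most $d$ bilinear forms have a differentiated left index. By \eqref{bilin}, every derivative $\partial^\alpha F$ or $\partial^\alpha F'$ that occurs is $\prec\omega^{|\alpha|}p^{(r+d)/2-1}$. This also covers the terms without bilinear forms, since $r+d\ge2$. Hence
\begin{equation}\label{pair}
|\E F\overline{F'}|\lesssim n^\eta\omega^{4d}p^{r+d-2}.
\end{equation}

\emph{Step 4: summation.} Expand the second moment in \eqref{cycle}. Consider pairs of tuples that agree exactly on a nonempty set $A$ of positions. For fixed $g,g'$, their total weight is at most $\prod_{l\in A}|W_{j_l}|^{-1}$. In the integrated design it is zero unless $g$ and $g'$ share a block at level $\max\bj_A$, which happens for a fraction $O(h_02^{-\max\bj_A})$ of all pairs. Since $p/|W_j|\asymp\eps^22^j$, the total weight is $O(p^{2-|A|}v(\bj_A))$ in both designs.

For $|A|=r$, \eqref{single} gives the contribution $O(v(\bj))$, or $O(n^{-2\eta_0}v(\bj))$ with a small factor. For $0<|A|<r$, \eqref{pair} gives $O(n^\eta(p\omega^2)^{2d}v(\bj_A))$. Pairs that agree nowhere have weight at most one and contribute $O(n^\eta p^{-2}(p\omega^2)^{2r})=O(n^\eta\omega^4)$. Together with \eqref{range}, this proves the proposition.
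\end{proof}

Expand the forms in \eqref{est} using $D=S+N$. This produces pure signal terms, pure noise terms and mixed terms. By \eqref{Tm}, a pure noise term of index $\bj$ satisfies the bound \eqref{cycle}. A mixed term satisfies it without the first summand. Here we use that lowering a level by one changes $v$ by a bounded factor. There are $O(\log^Mn)$ terms, and this factor is absorbed by $n^{-\eta_0}$ and $n^\eta$.

\begin{thm}\label{thm:spot}
Assume \eqref{range} and let $t\in[0,1)$. Uniformly over $\cP_2$,
\begin{equation}\label{spotexp}
\Big\|\widehat\theta_t-\theta_t-\avg_{i}\tau\big(f'(c_t)Z_i\big)\Big\|_2\lesssim(k/n)^\gamma+n^{-\eta_0}(pk)^{-1/2},
\end{equation}
where the average is over the $Kk$ cells of $W_J$. For $k=\lceil n(np)^{-1/(2\gamma+1)}/2\rceil$, we have $\|\widehat\theta_t-\theta_t\|_2\lesssim\rho_{\rm spot}$. If $f$ is not affine, then
\[
\cR(\theta_t;\cP_2)\asymp(np)^{-\gamma/(2\gamma+1)}+n^{-\gamma}.
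\]
\end{thm}

\begin{proof}
Summed over all $\bj\in\{0,\dots,J\}^m$, the pure signal terms telescope to
\[
T_m(P)\big[\bar C^{\pi(1)}(W_J)-P,\dots,\bar C^{\pi(m)}(W_J)-P\big].
\]
Replacing each $\bar C^l(W_J)$ by $c_t$ costs $O((k/n)^\gamma)$. By \eqref{taylor}, adding $\tau f(P)$ and summing over $m$ then gives $\theta_t+O(\eps^{M+1})$. The omitted indices have $m\ge2$ and $|\bj|>J$. By \eqref{signal}, they contribute $O(\eps^22^{-\gamma J}\log^Mn)=O((k/n)^\gamma)$ in total.

A tuple of length $r$ with $|\bj|\le J$ has $v(\bj)\lesssim\eps^{2r-2}/(pk)$. So the mixed terms, and the pure noise terms with $m\ge2$, contribute $O(n^{-\eta_0}(pk)^{-1/2}+n^\eta\omega^2)$. The noise terms with $m=1$ telescope to $\tau(f'(P)\bar Z^{\pi(1)}(W_J))$. Since $f'(P)-f'(c_t)$ is a small factor, we may replace $f'(P)$ by $f'(c_t)$ at the same cost. Averaging over $\pi$ gives the linear term in \eqref{spotexp}.

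Finally $\eps^{M+1}\le\omega^2$, and $n^\eta\omega^2$ is bounded by the right side of \eqref{spotexp}. Indeed, it is at most $n^{-\gamma}$ if $\gamma<1/2$. If $\gamma\ge1/2$, then $\omega^2=1/n$ and $pk\le n^{1+a}$. This proves \eqref{spotexp}. Proposition \ref{pro:cycle} bounds the linear term by $O((pk)^{-1/2}+n^\eta\omega^2)$, which gives the upper bound. The lower bound is Lemma \ref{lem:scalar}.
\end{proof}

\subsection{Integrated LSS}

The lower bound for $\Theta$ compares two randomly rotated spectra. Both are typically easy to distinguish from a scalar matrix, so we cannot compare each of them with a common null model. Instead we change a few eigenvalues at a time.

Fix $m\ge2$. For $\iota\in\{0,1\}$, consider the $m$ numbers $a_l^\iota=\cos((2l+\iota)\pi/m)$, $1\le l\le m$. Expanding the cosine in exponentials shows that the two lists have equal power sums of orders $1,\dots,m-1$. Their power sums of order $m$ differ by $m2^{2-m}$. For $p\ge2m$, let $A_\iota$ be the diagonal $p\times p$ matrix containing $m'=\lfloor p/(2m)\rfloor$ copies of the list $a^\iota$, followed by zeros. Write $d_H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

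\begin{pro}\label{pro:hell}
Let $O$ be a Haar orthogonal matrix and let $0\le\delta_i\le\delta$. Let $Q_\iota$ be the law of $k$ vectors that, given $O$, are independent with laws $N(0,\I_p+\delta_iOA_\iota O^\T)$. If $\delta$ and $\vartheta=\delta^2k/p$ are smaller than a constant depending on $m$, then
\[
d_H^2(Q_0,Q_1)\le C_m\,p^2\vartheta^m .
\]
\end{pro}

\begin{proof}
Replace the $m'$ copies of $a^0$ by $a^1$ one after another. By the triangle inequality, it suffices to show that each replacement costs $O(\vartheta^m)$ in $d_H^2$. Reveal the columns of $O$ attached to the other $m'-1$ copies, which can only increase the distance. The coordinates of the data along these columns are independent of the rest and have the same law before and after the replacement. The orthogonal complement has dimension $p'\ge p/2$. There the covariances are $\I_{p'}+\delta_iE$, where $E=\sum_{l\le m}a_l^\iota u_lu_l^\T$ and $(u_l)$ is a uniform orthonormal frame.

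Let $\cL_E$ be the likelihood ratio of this sample with respect to standard Gaussian data, and let $\cL_\iota$ be its mean over the frame. For a standard Gaussian $y$, the likelihood ratio $\cL$ of $N(0,\I+R)$ satisfies $\E[\cL\,e^{x^\T y-|x|^2/2}]=e^{x^\T Rx/2}$. Hence $\cL_E$ has only even Hermite components, and the component $\cL_{E,j}$ of degree $2j$ is a homogeneous polynomial of degree $j$ in $E$. Its mean $\cL_{\iota,j}$ over the frame is a symmetric polynomial of degree $j$ in the list $a^\iota$. It depends only on the first $j$ power sums, so
\begin{equation}\label{match}
\cL_{0,j}=\cL_{1,j}\qquad\text{for }j<m .
\end{equation}

Let $E'$ be built from an independent frame $(u_l')$. Gaussian integration and homogeneity give
\[
\sum_jx^j\langle\cL_{E,j},\cL_{E',j}\rangle=\prod_{i\le k}\det(\I-x\delta_i^2EE')^{-1/2}=\exp\Big(\sum_{s\ge1}\frac{x^s}{2s}\tr(EE')^s\sum_{i\le k}\delta_i^{2s}\Big).
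\]
We have $|\tr(EE')^s|\le\Upsilon^s$, where $\Upsilon=\sum_{l,l'}(u_l^\T u'_{l'})^2$. So the coefficients of this series are bounded by those of $(1-x\delta^2\Upsilon)^{-k/2}$. Also $\E\Upsilon^j\le m^{2j}\E(u_1^\T u_1')^{2j}=m^{2j}\prod_{s=0}^{j-1}(1+2s)/(p'+2s)$. Therefore
\[
\|\cL_{\iota,j}\|_2^2\le\prod_{s=0}^{j-1}m^2\delta^2\,\frac{k+2s}{p'+2s}.
\]
The first $m$ factors are $O(\vartheta)$. Every factor is at most $m^2\max(2\vartheta,\delta^2)$, which we may assume is below $(4m)^{-2}$. By \eqref{match}, $\|\cL_0-\cL_1\|_2^2\lesssim\vartheta^m$. By Proposition \ref{pro:known}(b),
\[
\|\cL_0-1\|_{2m}\le\sum_{j\ge1}(2m-1)^j\|\cL_{0,j}\|_2\lesssim\vartheta^{1/2},
\]
so $\mathbf P(\cL_0<1/2)\lesssim\vartheta^m$ under the standard Gaussian law. Splitting on this event,
\[
\E(\sqrt{\cL_0}-\sqrt{\cL_1})^2\le2\|\cL_0-\cL_1\|_2^2+\|\cL_0-\cL_1\|_2\,\mathbf P(\cL_0<1/2)^{1/2}\lesssim\vartheta^m.\qedhere
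\]
\end{proof}

For $m\ge1$, put $\beta_m=(2\gamma+1)m-1$ and
\begin{equation}\label{rho}
\rho_m=\Big(\frac{p^{m-2}}{n^m}\Big)^{\gamma m/\beta_m}=\eps^m2^{-\gamma m\Lambda/\beta_m}.
\end{equation}
Thus $\rho_1=(np)^{-1/2}$ and $\rho_2=n^{-4\gamma/(4\gamma+1)}$. For $m>M$ we have $\rho_m\le1/n\le\rho_1\wedge\rho_2$.

\begin{thm}\label{thm:int}
Assume \eqref{range}. Let $s_i$ be the starting time of the group containing cell $i$. Uniformly over $\cP_2$,
\begin{equation}\label{intexp}
\Big\|\widehat\Theta-\Theta-\avg_{i\le Kn'}\tau\big(f'(c_{s_i})Z_i\big)\Big\|_2\lesssim\max_{m\ge2}\rho_m+n^{-2\gamma}+n^{-\eta_0}\rho_1+n^\eta\omega^2 .
\end{equation}
Suppose also that $f$ is not a polynomial, and that $\gamma>1/4$ or $\chi>\gamma$. Then
\begin{equation}\label{intrate}
\cR(\Theta;\cP_2)\asymp\max_{m\ge1}\Big(\frac{p^{m-2}}{n^m}\Big)^{\frac{\gamma m}{(2\gamma+1)m-1}}+n^{-2\gamma},
\end{equation}
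and $\widehat\Theta$ attains this rate. In the remaining case $\chi=\gamma\le1/4$, \eqref{intrate} holds up to a factor $n^\eta$.
\end{thm}

\begin{proof}
\emph{Step 1: two sums.} For $2\le m\le M$, we claim that
\begin{equation}\label{sums}
\sum_{\bj\notin\cJ_m}\eps^m2^{-\gamma|\bj|}\lesssim\rho_m,\qquad\sum_{\bj\in\cJ_m}v(\bj)^{1/2}\lesssim\rho_m .
\end{equation}
Put $x=\max\bj$ and $d=mx-|\bj|\ge0$. At most $(d+1)^m$ tuples have a given pair $(x,d)$. The condition $\bj\in\cJ_m$ reads $x\le x_d:=(\Lambda+(2\gamma+1)d)/\beta_m$. At $x=x_d$, both summands in \eqref{sums} equal $\rho_m2^{-\gamma d/\beta_m}$. For fixed $d$, the first decreases geometrically as $x$ increases, and the second decreases geometrically as $x$ decreases. Summing over $x$ and then over $d$ proves the claim.

Deleting a coordinate does not increase $(2\gamma+1)|\bj|-\max\bj$. So a subtuple of length $r$ of a tuple in $\cJ_m$ lies in $\cJ_r$. Also $v=\rho_1^2$ for tuples of length one. Hence $v^*(\bj)^{1/2}\lesssim\max_r\rho_r$ on $\cJ_m$.

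\emph{Step 2: pure signal terms.} For $j\ge1$, the average of $S_j^l$ over each block of the coarsest partition is zero, and $P$ is constant on that block. So the omitted terms with $m=1$ vanish. The other omitted terms are controlled by \eqref{signal} and \eqref{sums}.

Summed over all $\bj$, the terms for group $g$ telescope to $T_m(P)[C^{\pi(1)}-P,\dots,C^{\pi(m)}-P]$, where $C^l$ is the matrix $C_i$ of fold $l$ in that group. Fix $\pi(0)$, and let $\widetilde C$ be the mean of $C^l$ over $l\ne\pi(0)$. Write $C^l=\widetilde C+e_l$, so that $\|e_l\|_\nu\lesssim n^{-\gamma}$. The terms linear in the $e_l$ cancel when we average over the rest of $\pi$, and those of higher order are $O(n^{-2\gamma})$. By \eqref{taylor}, adding $\tau f(P)$ and summing over $m$ gives $\tau f(\widetilde C)+O(n^{-2\gamma}+\eps^{M+1})$.

Let $C^*$ be the mean of $c_s$ over the group. It is also the mean of $\widetilde C$ over $\pi(0)$. In a second-order expansion around $C^*$, the linear terms thus cancel. So the mean of $\tau f(\widetilde C)$ over $\pi(0)$ and the mean of $\theta_s$ over the group both equal $\tau f(C^*)+O(n^{-2\gamma})$. The fewer than $K$ unused cells cost $O(1/n)$.

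\emph{Step 3: terms with noise.} By Proposition \ref{pro:cycle} and Step 1, the mixed terms and the pure noise terms with $m\ge2$ are bounded by the right side of \eqref{intexp}. The quantity $\avg_g\tau(f'(P)\bar Z^{\pi(1)}(W_j))$ does not depend on $j$. So the noise terms with $m=1$ add up to its value at $j=J$. We replace $f'(P)$ by $f'(c_{s_i})$, the difference being a small factor, and average over $\pi$. This proves \eqref{intexp}.

The linear term is $O(\rho_1+n^\eta\omega^2)$ by Proposition \ref{pro:cycle}. If $\gamma>1/4$, then $n^\eta\omega^2\le\rho_2$. If $\chi>\gamma$, then $n^\eta\omega^2\le n^{-2\gamma}$. If $\chi=\gamma$, then $\omega^2=n^{-2\gamma}$. The upper bounds follow.

\emph{Step 4: lower bound.} By Lemma \ref{lem:scalar}, it remains to obtain $\rho_m$ for $2\le m\le M$. If $p<2m$, then $\rho_m\lesssim\rho_2\lesssim\rho_1+n^{-2\gamma}$, so assume $p\ge2m$. Put $h_m=(p^{m-2}/n^m)^{1/\beta_m}\le h_0$, so that $\rho_m=h_m^{\gamma m}$. If $nh_m<1$, then $\rho_m\le n^{-2\gamma}$. Otherwise let
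\[
k=\lfloor nh_m\rfloor,\qquad h=k/n,\qquad\delta=\kappa h^\gamma,\qquad\psi(x)=\min(x,1-x).
\]
Choose $x_0\in(\underline c,\overline c)$ with $f^{(m)}(x_0)\ne0$. For $0\le u<\lfloor1/h\rfloor$ and orthogonal matrices $O_u$, set
\[
c_s=x_0\big\{\I_p+\delta\psi(s/h-u)\,O_uA_\iota O_u^\T\big\},\qquad s\in[uh,(u+1)h],
\]
and set $c_s=x_0\I_p$ elsewhere. Each such deterministic model belongs to $\cP_2$. Its target $\Theta^\iota$ does not depend on the $O_u$. Taylor's formula and the power sums of $a^0,a^1$ give
\[
|\Theta^0-\Theta^1|\asymp\delta^m\asymp\rho_m .
\]
Now draw the $O_u$ independently from the Haar measure. In Proposition \ref{pro:hell} we have $\vartheta=\kappa^2(h/h_0)^{2\gamma+1}\le\kappa^2$. The squared Hellinger distance is subadditive over independent blocks. So between the two mixtures it is
\[
\lesssim h^{-1}p^2\vartheta^m=\kappa^{2m}(h/h_m)^{\beta_m}\le\kappa^{2m}.
\]
For small $\kappa$, Le Cam's method gives $\cR(\Theta;\cP_2)\gtrsim\rho_m$.
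\end{proof}

To read off the role of the dimension, take $\chi=1/2$ and $p=n^a$, with $f$ not a polynomial. Then $\rho_m=n^{-e_m}$, where $e_m=\gamma m(m-(m-2)a)/\beta_m$.
\begin{enumerate}
\item A direct computation shows that $e_m\le e_{m+1}$ if and only if
\[
a\le a_m:=1-\frac{2}{(2\gamma+1)m(m+1)-2m+1}.
\]
The $a_m$ increase to $1$. So $\rho_m$ is the largest term for $a_{m-1}\le a\le a_m$. As $a\to1$, the exponent tends to $2\gamma/(2\gamma+1)<2\gamma$. Hence there are infinitely many transitions for every $\gamma$.
\item For $\gamma=1/2$, $a_m=(2m^2-1)/(2m^2+1)$. The exponent is $(1+a)/2$ on $[0,\frac13]$, then $2/3$ on $[\frac13,\frac79]$, then $3(3-a)/10$ on $[\frac79,\frac{17}{19}]$, and so on. It exceeds $1/2$ for all $0<a<1$.
\item For $\gamma>1/4$, the rate $(np)^{-1/2}$ is attainable if and only if $p=O(n^{(4\gamma-1)/(4\gamma+1)})$.
\item If $a>1$, neither $\theta_t$ nor $\Theta$ can be estimated consistently, even for constant volatility. Indeed, take $m>2a/(a-1)$, and use $c=x_0(\I_p+\delta OA_\iota O^\T)$ with $f^{(m)}(x_0)\ne0$ and a small fixed $\delta$. The two targets stay apart, while Proposition \ref{pro:hell} gives $d_H^2\lesssim p^2(n/p)^m\to0$.
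\end{enumerate}

\section{Application}\label{sec:app}

We now turn the expansions \eqref{spotexp} and \eqref{intexp} into feasible procedures. We then apply the construction in Theorem \ref{thm:gen} to the testing problems of \citet{LLLZ2025}.

\subsection{Confidence intervals and comparison of two time points}

Let $\widetilde f(x)=2x^2f'(x)^2$ and $V_t=\tau\widetilde f(c_t)$. In this subsection the models belong to $\cP_2$, \eqref{range} holds, and $V_t$ is bounded below by a positive constant. The last condition holds whenever $f'$ has no zero in $[\underline c,\overline c]$. We do not require $V_t$ to converge.

\begin{pro}\label{pro:clt}
Take any $k$ cells. For each of them let $A_i=\pm f'(c_{s_i})$, with deterministic signs and times such that $s_i\le(i-1)/n$ and $\max_i(i/n-s_i)\to0$. Put $V=\avg_iV_{s_i}$. If $pk\to\infty$ and $n^\eta\sqrt{pk}\,\omega^2\to0$ for some $\eta>0$, then
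\[
\sqrt{pk/V}\,\avg_i\tau(A_iZ_i)\longrightarrow^dN(0,1).
\]
\end{pro}
\begin{proof}
Let $Z_i^0$ and $C_i^0$ be $Z_i(z)$ and $C_i(z)$ at $z_i=0$, with all other coordinates equal to $1$. Then $\tau(A_i(Z_i-Z_i^0))\prec\omega$. By (G), (S) and Taylor's formula, its conditional mean given $\F_{(i-1)/n}$ is $\prec\omega^2$. Replacing $Z_i$ by $Z_i^0$ thus changes the normalized sum by $O_P(n^\eta(\sqrt p\,\omega+\sqrt{pk}\,\omega^2))=o_P(1)$.

Put $\zeta_i=\sqrt{p/k}\,\tau(A_iZ_i^0)$. Given $\F_{(i-1)/n}$, it is a centered Gaussian quadratic form with $p$ eigenvalues of size $O((pk)^{-1/2})$. Its conditional characteristic function at a fixed $u$ is
\[
\varphi_i=\exp\big\{-u^2k^{-1}\tau((A_iC_i^0)^2)+O(p(pk)^{-3/2})\big\}.
\]
Hence $\prod_i\varphi_i=e^{-u^2V/2}+o_P(1)$. The products $\mathcal E_i=\prod_{l\le i}e^{\ii u\zeta_l}/\varphi_l$ form a bounded martingale, whose increments are $O(k^{-1/2})$ in $L^2$.

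The $i$th increment is even in $\xi_i$ and integrates to zero over $\xi_i$. For a smooth function $\phi$, the map $z_i\mapsto\E[(\mathcal E_i-\mathcal E_{i-1})\phi(V(z))]$ is therefore even and vanishes at $0$. Its value at $1$ is $O(k^{-1/2}n^\eta\omega^2)$, since $V(z)$ is regular. The sum of these $k$ values tends to zero. Applying this to $\phi(v)e^{-u^2v/2}$ gives
\[
\E\big[e^{\ii u\sum_i\zeta_i}\phi(V)\big]-\E\big[e^{-u^2V/2}\phi(V)\big]\to0 .
\]
Along any subsequence on which $V$ converges in law, $(\sum_i\zeta_i,V)$ thus has a mixed normal limit. Since $V$ stays in a compact subset of $(0,\infty)$, the claim follows.
\end{proof}

Let $\widehat V_t=\tau\widetilde f(P)$ in the pointwise design and $\widehat V=\avg_g\tau\widetilde f(P)$ in the integrated design, using any one fold for the pilot.

\begin{thm}\label{thm:clt}
(i) If $pk\to\infty$ and $\sqrt{pk}\,(k/n)^\gamma\to0$, then for distinct $t,t'\in[0,1)$,
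\[
\frac{\sqrt{pKk}\,(\widehat\theta_t-\theta_t)}{\widehat V_t^{1/2}}\longrightarrow^dN(0,1),\qquad
\frac{\sqrt{pKk}\,\{\widehat\theta_t-\widehat\theta_{t'}-(\theta_t-\theta_{t'})\}}{(\widehat V_t+\widehat V_{t'})^{1/2}}\longrightarrow^dN(0,1).
\]
(ii) If $\gamma>1/4$ and $p=o(n^{(4\gamma-1)/(4\gamma+1)})$, then $\sqrt{np/\widehat V}\,(\widehat\Theta-\Theta)\longrightarrow^dN(0,1)$.
\end{thm}
\begin{proof}
The variance estimators are consistent by Lemma \ref{lem:pilot}. In (i), the right side of \eqref{spotexp} is $o((pk)^{-1/2})$, and it bounds $n^\eta\omega^2$. In (ii), $\rho_2=o(\rho_1)$, and $\rho_2$ bounds $n^{-2\gamma}$, $n^\eta\omega^2$ and every $\rho_m$ with $m\ge2$. So the right side of \eqref{intexp} is $o(\rho_1)$. Proposition \ref{pro:clt} applies to the linear terms. For the difference in (i), use both windows with opposite signs.
\end{proof}

For $\gamma=\chi=1/2$, part (i) gives confidence intervals centered at the true spot LSS for every $p\le n^a$, $a<1$. It also gives a test of $c_t=c_{t'}$ with the correct asymptotic level, a problem raised by \citet{LLLZ2025}. The test is consistent when $\sqrt{pk}\,|\theta_t-\theta_{t'}|\to\infty$ in probability. It does not detect a pure rotation of the eigenvectors. For fixed $p$, the variance in (ii) is the efficient variance of \citet{JR2013}. By Theorem \ref{thm:int}, the exponent in the condition on $p$ cannot be increased for any estimator when $f$ is not a polynomial.

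\subsection{Limits of identity and sphericity tests}

\begin{thm}
Let $\gamma\le1/2$, $p\ge2$ and $\underline c<1<\overline c$. There is a model in $\cP_1$ in which $c_0$ is almost surely not a multiple of $\I_p$ and
\[
\|c_0-\I_p\|_2\asymp(1\wedge p/n)^{\gamma/(2\gamma+1)},
\]
with the following property. Every test of $c_0=\I_p$, or of sphericity of $c_0$, that has level $\alpha$ over $\cP_1$ rejects with probability at most $\alpha$ under this model.
\end{thm}
\begin{proof}
Use Steps 1--3 of the proof of Theorem \ref{thm:gen} with $t=0$ and $x_0=1$. Model B has $c_0=\I_p$, Model A has $c_0=\I_p+\delta\Xi$, and the data have the same law under both.
\end{proof}

Thus, when $p$ is proportional to $n$ and the leverage effect is unrestricted, there are alternatives of fixed size that no valid test can detect.

\section{Conclusion and future work}\label{sec:conc}

We have found the minimax rates for linear spectral statistics of a high-dimensional spot volatility matrix. At a fixed time, the rate is determined under general leverage for $\gamma\le1/2$, and under smooth leverage for $\gamma\le1$. For the time integral under smooth leverage, every order of the Taylor expansion of $f$ governs the rate in its own range of dimensions. For Brownian regularity and smooth leverage, feasible inference on the spot spectrum is possible for $p=n^a$ whenever $a<1$, and consistent estimation is impossible when $a>1$.

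Several questions are not settled here. We have not determined the rate over $\cP_1$ for $\gamma>1/2$, or over $\cP_2$ for $2\chi\le a\le1$. Our lower bounds concern H\"older classes, and faster rates may be possible when the volatility is known to be a semimartingale with bounded characteristics. The estimators use the value of $\gamma$, and we have not studied their finite-sample behavior. Finally, the model excludes jumps, microstructure noise and diverging factor eigenvalues, each of which would require further work.

\end{document}
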